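# Learning Arbitrary Mixtures of Gaussians in Wasserstein Distance in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every mixture of $k$ Gaussians in $\mathbb R^n$ can be learned to error $\varepsilon$ in Wasserstein distance (with cost truncated at $1$) in time $n^{\tilde O((\ln k/\varepsilon)^2)}$. Lengths are measured in units of the largest standard deviation of a component, and the error does not grow with $n$. The covariances may be unequal and singular, and there is no assumption on weights, means or separation. Previous algorithms for this class take time exponential in $k$ or in $n$, and quasi-polynomial time was known only for well-conditioned covariances or under separation assumptions. We prove that the exponent is optimal for statistical query algorithms, up to factors polylogarithmic in $(\ln k)/\varepsilon$. The algorithm learns a separate forward diffusion for each part of the data. These diffusions can move individual samples far, but they barely move the distribution, and they make its density a sum of Gaussians times squares of low-degree polynomials, up to small error.

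## 1 Introduction and main results

We are given independent samples from a distribution on $\mathbb R^n$, $n\ge2$, of the form
$$P=\sum_{i=1}^k w_i\,\mathcal N(\mu_i,\Sigma_i),\qquad 0\preceq\Sigma_i\preceq I, \tag{1}$$
and we want to generate new samples from a distribution close to $P$. The bound $\Sigma_i\preceq I$ only fixes the unit of length.

Gatmiry, Kelner and Lee [GKL24] solved this problem in quasi-polynomial time when every $\Sigma_i=I$, using diffusion models. Chen and Kalavasis [CK26] recently reached quasi-polynomial time for well-conditioned covariances. This leaves out data lying on or near low-dimensional pieces, a central case in generative modeling. In total variation there is a real barrier: the "parallel pancakes" of [DKS17] force statistical query algorithms to take time $n^{\Omega(k)}$.

The pancakes hide their structure at a fine scale. It is therefore natural to ask what it costs to learn (1) at a given resolution. We answer this question with nearly matching upper and lower bounds. We measure error by
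$$W(P,Q)=\inf\mathbb E\min\{1,|X-Y|\},\qquad W_2(P,Q)=\inf\big(\mathbb E|X-Y|^2\big)^{1/2},$$
where the infima are over couplings of $X\sim P$ and $Y\sim Q$. The norm is not divided by $\sqrt n$. Two samples from the same component can be at distance $\sqrt{2n}$, while we ask for error much smaller than $1$.

### 1.1 Main results

**Theorem 1.1.** *Let $k\ge2$ and $\varepsilon,\eta\in(0,\frac14)$. Put $t=\ln(k/\varepsilon)$ and*
$$\ell=\frac{t^2}{\eta^2}\,\ln\frac t\eta\,\ln^2\frac1\varepsilon .$$
*Given samples from any mixture (1), Algorithm 1 runs in time $n^{O(\ell)}$ and outputs a density $\hat P$. With probability at least $0.9$, there is a distribution $P'$ with*
$$W_2(P,P')\le\eta\qquad\text{and}\qquad \mathrm{TV}(P',\hat P)\le\varepsilon .$$
*The density $\hat P$ can be evaluated, and sampled from, in expected time $n^{O(\ell)}$.*

**Corollary 1.2.** *Every mixture (1) can be learned to error $\varepsilon$ in $W$ in time $n^{\tilde O((\ln k/\varepsilon)^2)}$, where $\tilde O$ hides powers of $\ln((\ln k)/\varepsilon)$. If also $|\mu_i|\le D$ for a given $D\ge1$, it can be learned to error $\varepsilon$ in $W_2$ in time $\exp(O(\varepsilon^{-2}\ln^6(nkD/\varepsilon)))$.*

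Both bounds are quasi-polynomial whenever $1/\varepsilon$ is polylogarithmic. The next theorem shows that the squares of $\ln k$ and of $1/\varepsilon$ are both necessary. A *statistical query* (SQ) algorithm with tolerance $\tau$ submits functions $\varphi:\mathbb R^n\to[-1,1]$ and receives $\mathbb E_P\varphi$ up to an adversarial error $\tau$.

**Theorem 1.3.** *There is a constant $c>0$ such that the following holds for $\varepsilon<c$, $k\ge\varepsilon^{-1/c}$ and $n\ge n_0(k,\varepsilon)$. Any SQ algorithm that learns every mixture (1) to error $\varepsilon$ in $W$, with probability $2/3$, either makes $2^{n^{1/5}}$ queries or has tolerance at most*
$$n^{-c\left(\frac{\ln k}{\varepsilon\ln((\ln k)/\varepsilon)}\right)^2}.$$

We prove the upper bound for a larger, non-parametric class. Inequalities between measures are meant setwise.

**Assumption 1.4.** There are $k\le1/\alpha$ Gaussians $p_i$ with covariances $\preceq I$, and nonnegative measures $\nu_i$, such that:

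1. $P\ge\alpha p_i$ for every $i$.
2. $\nu_i\le p_i/\alpha$ for every $i$, $\sum_i\nu_i\le P$, and $\sum_i\nu_i$ has mass at least $1-\delta$.

**Theorem 1.5.** *Let $\alpha,\delta,\eta\in(0,\frac14)$ and let $P$ satisfy Assumption 1.4. Then the conclusions of Theorem 1.1 hold with $\mathrm{TV}(P',\hat P)=O(\sqrt\delta)$, $t=\lceil10\ln\frac1{\alpha\delta}\rceil$ and $\ell=\eta^{-2}t^2\ln(t/\eta)\ln^2(1/\delta)$.*

**Corollary 1.6.** *Replace the $i$th component of (1) by the law of $\mu_i+\Sigma_i^{1/2}(Z_i+g)$, where $g$ is standard Gaussian and $Z_i$ is an arbitrary independent vector with $|Z_i|\le R$. Then Theorem 1.1 holds with $t=R^2+\ln(k/\varepsilon)$.*

For $\Sigma_i=I$ these are the generalized mixtures of [GKL24].

> **Algorithm 1.** *Input:* samples from $P$, and $\alpha,\delta,\eta$.
>
> Set $t=\lceil10\ln\frac1{\alpha\delta}\rceil$, $u_0=\eta^2/(4n)$ and $s=c\eta^2/t$ for a small constant $c$.
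>
> 1. Compute a list of Gaussian warm starts (Proposition 5.2). From now on, add $\mathcal N(0,u_0I)$ noise to every sample.
> 2. Select Gaussians $q_1,\dots,q_L$ from the list, together with disjoint cells $V_1,\dots,V_L$ (Proposition 5.3).
> 3. Draw fresh samples. Move each sample in $V_j$ for time $s$ by the Ornstein–Uhlenbeck process with stationary law $q_j$.
> 4. Fit to these samples a density $\sum_jq_j\cdot(\text{sum of squares of degree }O(\ell))$, and output it (Section 5.3).

The hypothesis is not itself a mixture of $k$ Gaussians. We leave open proper learning and the remaining logarithmic factors in the exponent.

### 1.2 Related work

**Identity and well-conditioned covariances.** For $\Sigma_i=I$, quasi-polynomial time is due to [DK20, GKL24]. Polynomial time is achieved in [DK24] when the means lie in a ball of radius $O(\sqrt{\ln k})$. For bounded condition number $\kappa$, Chen, Kontonis and Shah [CKS24] obtain time $n^{\mathrm{poly}(k/\varepsilon)}$. Chen and Kalavasis [CK26] improve the exponent to $O(\kappa\ln(1/\varepsilon)+\kappa^3\ln^2(1/w_{\min}))$.

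These results are in total variation. Adding isotropic noise turns them into Wasserstein guarantees for (1), but in general this requires $\kappa\approx n/\varepsilon^2$ and hence exponential time. Remark 2.2 of [CKS24] takes this route, with an exponent polynomial in a bound on $|\mu_i|+\|\Sigma_i-I\|_F$.

**Arbitrary covariances.** The algorithms of [MV10, BDJ+22, CK26] are polynomial in $n$ for fixed $k$, and at least exponential in $k$. Faster algorithms are known under separation and weight assumptions [BS23]. Hardness in total variation holds in the SQ model [DKS17] and under lattice assumptions [BRST21, GVV22]. Wasserstein estimation of the *mixing measure*, as in [DWYZ20], is a different problem.

**List-decodable estimation.** Finding warm starts is a list-decoding problem. For means, the use of logarithmically many moments goes back to [DKS18, HL18, KSS18]. For covariances, [IK22] takes time $n^{\mathrm{poly}(1/\alpha)}$, and [DKLPP23] has relative Frobenius error $\mathrm{poly}(1/\alpha)$. We need error $O(\sqrt{\ln(1/\alpha)})$, so we give a self-contained procedure.

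**Borrowed ideas.** From [GKL24] we take three ideas: maintaining warm starts as the noise decreases, improving them by denoising samples, and bounding Hermite tails through high-order derivatives. Fitting Gaussians times sums of squares by likelihood is the method of [CK26]. Comparing a pseudo-moment functional with its Gaussian value appears in [DHPT24]. The lower bound uses the framework of [DKS17], hidden lattices as in [BRST21], and moment matching by duality as in [DKPZ23].

### 1.3 Notation

We write $|\cdot|$ for the entrywise Euclidean norm of vectors, matrices and tensors, $\|A\|$ for the operator norm, and $\|Z\|_r$ for the $L^r$ norm. The standard Gaussian measure is $\gamma$, and $g,h$ are independent samples from it. We put $x\circ y=xy^\top+yx^\top$ and identify measures with their densities. The letters $c,C$ and the symbol $\lesssim$ involve absolute constants.

The Ornstein–Uhlenbeck (OU) kernel $U_s$ sends $x$ to $e^{-s}x+\sqrt{1-e^{-2s}}\,g$. For $q=\mathcal N(m,S)$ with $S\succ0$, the *$q$-coordinates* of $x$ are $S^{-1/2}(x-m)$, and $U_s^q$ is $U_s$ applied in these coordinates. Standard facts (A1)–(A5) are listed in Appendix A.

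We work in the real-number model, with access to Gaussian random numbers. We treat eigendecompositions and semidefinite programs as solvable in polynomial time. Each sample costs at least one step.

## 2 Proof overview

Isotropic noise is the wrong forward process for this problem. The distributions $\mathcal N(0,0)$ and $\mathcal N(0,n^{-3/4}I)$ are at $W_2$ distance $n^{1/8}$. After convolution with $\mathcal N(0,\sigma^2I)$, for any fixed $\sigma$, their total variation distance tends to zero. So the noise has to follow the local covariance, even along very small eigenvalues.

Suppose instead that we know a Gaussian $q$ that is near a component in the following sense.

**Definition 2.1.** A Gaussian $p$ is *$B$-near* $q$ if, in $q$-coordinates, $p=\mathcal N(\mu,\Sigma)$ with
$$\Sigma\preceq BI,\qquad|\mu|^2+|\Sigma-I|^2\le Bt .$$

This allows $p$ to be arbitrarily thin in $O(t)$ unknown directions, so it does not require finding the pancakes. The proof has three parts.

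- **Local diffusion (Section 4).** Running $U^q_s$ moves $p$ by only $O(\sqrt{st})$ in $W_2$. The result is close to $q$ times the square of a polynomial of degree about $t/s$. Both statements survive conditioning $p$ on any event of probability $e^{-O(t)}$. Taking $s\approx\eta^2/t$ gives the exponent $t^2/\eta^2$.

- **Learned norms (Sections 3 and 5.1).** We fit a norm to the data by maximizing the expectation of its logarithm. On most samples, this norm dominates any fixed linear test. Its gradient at a random sample gives a way to improve $q$. Following the component down the noise levels takes only $O(t\ln(n/\eta))$ improvements.

- **Cells (Section 5.2).** The balls of the same norms decide which diffusion to apply to each sample. They may cut through components, which is why the first part must allow conditioning.

## 3 Likelihood fitting and learned norms

### 3.1 Likelihood over a convex set

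The following lemma is the first-order optimality condition for maximum likelihood, reached by online gradient ascent [Zin03]. We use the convention $0/0=0$.

**Lemma 3.1.** *Let $\mathcal K\subset\mathbb R^d$ be compact, convex, and contained in the ball of radius $D$ about the origin. Let $\phi$ be a random vector with $|\phi|\le G\langle M,\phi\rangle$ for all $M\in\mathcal K$. Using $T=\lceil(3DG/\delta)^2/\beta\rceil$ samples of $\phi$ and $T$ projections onto $\mathcal K$, we can compute $\hat M\in\mathcal K$ such that, with probability at least $1-\beta$,*
$$\mathbb E_\phi\frac{\langle M,\phi\rangle}{\langle\hat M,\phi\rangle}\le1+\delta\qquad\text{for all }M\in\mathcal K .$$

*Proof.* Start from any $M_1\in\mathcal K$. Let $z_j=\phi_j/\langle M_j,\phi_j\rangle$, and let $M_{j+1}$ be the projection of $M_j+\frac{2D}{G\sqrt T}z_j$ onto $\mathcal K$. Then $|z_j|\le G$ and $\langle M_j,z_j\rangle\le1$. Expanding $|M_{j+1}-M|^2$ and telescoping gives
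$$\frac1T\sum_j\langle M,z_j\rangle\le1+\frac{2DG}{\sqrt T}.$$
Let $\bar z_j$ be the conditional expectation of $z_j$ given the past. Martingale differences are orthogonal, so $|\frac1T\sum_j(\bar z_j-z_j)|\le G/\sqrt{\beta T}$ with probability at least $1-\beta$. In that case $\frac1T\sum_j\langle M,\bar z_j\rangle\le1+\delta$ for all $M\in\mathcal K$. Take $\hat M=\frac1T\sum_jM_j$ and use the convexity of $x\mapsto1/x$. ∎

### 3.2 A convex family of norms

Fix an integer $t\ge4$. We consider a Euclidean space $E$, of dimension $d\le n^2$, with a reference noise $\xi$. There are two settings:

- *linear:* $E=\mathbb R^n$ and $\xi=g$;
- *quadratic:* $E$ is the space of symmetric matrices and $\xi=g\circ h$.

Let $\mathcal A_t=\{a\in E:\|\langle a,\xi\rangle\|_{2t}\le1\}$. Let $\mathcal F_t$ consist of the functions
$$N(y)=\langle M,y^{\otimes2t}\rangle^{1/2t}\qquad\text{with}\qquad\|N(\xi)\|_{2t}\le1,$$
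where $M$ is a fully symmetric tensor that is positive semidefinite as a $d^t\times d^t$ matrix. The admissible $M$ form the feasible set of a semidefinite program. Taking $M=a^{\otimes2t}$ shows that $|\langle a,\cdot\rangle|\in\mathcal F_t$ for every $a\in\mathcal A_t$.

The second derivative of $N^{2t}$ at $y$ in direction $z$ is $2t(2t-1)\langle M,(y^{\otimes(t-1)}\otimes z)^{\otimes2}\rangle\ge0$. So $N^{2t}$ is convex, even and homogeneous, and $N$ is a seminorm. Consequently, if $N(y)>0$ and $a=\nabla N(y)$, then
$$\langle a,y\rangle=N(y),\qquad|\langle a,z\rangle|\le N(z)\ \text{ for all }z,\qquad a\in\mathcal A_t. \tag{2}$$
By (2) and (A1), every $N\in\mathcal F_t$ satisfies
$$N(y)\le\min\{1,C/\sqrt t\}\,|y|. \tag{3}$$

**Lemma 3.2** (Gaussian noise is small). *Let $X\sim\mathcal N(\mu,\Sigma)$ with $\Sigma\preceq\Lambda I$, and let $N\in\mathcal F_t$. In the linear setting, $\|N(X-\mu)\|_{2t}\le\sqrt\Lambda$. In the quadratic setting,*
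$$\|N(XX^\top-\Sigma)\|_{2t}\le\Lambda+C\sqrt{\Lambda/t}\,|\mu|+C|\mu|^2/t .$$

*Proof.* Let $Z=X-\mu$. We can write $\sqrt\Lambda\,g$ as $Z$ plus an independent centered Gaussian, so the first claim is Jensen's inequality.

For the second, write $XX^\top-\Sigma=(ZZ^\top-\Sigma)+Z\circ\mu+\frac12\mu\circ\mu$. Let $Z'$ be an independent copy of $Z$. The vectors $Z_\pm=(Z\pm Z')/\sqrt2$ are independent copies of $Z$, and $ZZ^\top-Z'Z'^\top=Z_+\circ Z_-$. Applying Jensen's inequality twice,
$$\|N(ZZ^\top-\Sigma)\|_{2t}\le\|N(Z_+\circ Z_-)\|_{2t}\le\Lambda\|N(g\circ h)\|_{2t}\le\Lambda .$$
For a unit vector $v$ we have $\mathbb E[g\circ h\mid g,\langle h,v\rangle]=\langle h,v\rangle\,g\circ v$. So $\|N(g\circ v)\|_{2t}\lesssim t^{-1/2}$ by (A1). Conditioning further gives $\|N(Z\circ v)\|_{2t}\lesssim\sqrt{\Lambda/t}$ and $N(v\circ v)\lesssim1/t$. Take $v$ parallel to $\mu$. ∎

We say that $N\in\mathcal F_t$ is *fitted* to a random vector $Y\in E$ if
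$$\Pr\big[\,|\langle a,Y\rangle|>e\,N(Y)\,\big]\le4e^{-2t}\qquad\text{for every }a\in\mathcal A_t. \tag{4}$$

**Lemma 3.3** (Fitting a norm). *From samples of any $Y$, in time $(nt)^{O(t)}/\beta$, we can compute $N\in\mathcal F_t$ that is fitted to $Y$ with probability at least $1-\beta$.*

*Proof.* Let $Z$ be standard Gaussian in $E$. For admissible $M$, Wick's formula and (3) give
$$(2t-1)!!\operatorname{tr}M=\mathbb EN(Z)^{2t}\le\mathbb E|Z|^{2t}\le(2t-1)!!\,d^t .$$
Hence $|M|\le d^t$. Let $e_1,\dots,e_d$ be an orthonormal basis of $E$. By (A1), $M_0=\frac1d\sum_j(ce_j/t)^{\otimes2t}$ is admissible, and $\langle M_0,y^{\otimes2t}\rangle\ge(c/t)^{2t}d^{-t}|y|^{2t}$.

Apply Lemma 3.1 with $\delta=1$, $\phi=Y^{\otimes2t}$ and $\mathcal K=\{(M+M_0)/2:M\text{ admissible}\}$. Both $D$ and $G$ are $(nt)^{O(t)}$. Testing against $(a^{\otimes2t}+M_0)/2$ gives $\mathbb E[\langle a,Y\rangle^{2t}/N(Y)^{2t}]\le4$. Markov's inequality yields (4). ∎

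### 3.3 Denoising a sample

To *denoise* $Y$ means the following: run Lemma 3.3 with $\beta=\frac12$, draw a fresh sample $Y$, and return $a=\nabla N(Y)\in\mathcal A_t$. If $N(Y)=0$, return any nonzero element of $\mathcal A_t$.

**Lemma 3.4.** *Suppose that $\mathrm{law}(Y)\ge e^{-t}\,\mathrm{law}(y_0+\zeta)$, where $y_0$ is fixed and $\|N(\zeta)\|_{2t}\le b$ for all $N\in\mathcal F_t$. Suppose that $R=\max_{a\in\mathcal A_t}\langle a,y_0\rangle\ge100b>0$. Then, with probability at least $e^{-t}/4$, denoising returns $a$ with $\langle a,y_0\rangle\ge R/4$.*

*Proof.* Let $a^*$ attain $R$, and condition on $N$ being fitted. For $y=y_0+\zeta$, the inequalities
$$|\langle a^*,y\rangle|\le eN(y),\qquad|\langle a^*,\zeta\rangle|\le2b,\qquad N(\zeta)\le2b$$
hold together with probability at least $1-4e^{-t}-2\cdot4^{-t}\ge\frac12$. So the fresh sample is such a point $y$ with probability at least $e^{-t}/2$. In that case (2) gives
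$$\langle a,y_0\rangle=N(y)-\langle a,\zeta\rangle\ge(R-2b)/e-2b\ge R/4.\qquad∎$$

In the linear setting, $\mathcal A_t$ is a Euclidean ball of radius at least $1/\sqrt{2t}$. The hypothesis on $R$ then follows from $|y_0|\ge100\sqrt{2t}\,b$, and the conclusion implies
$$\langle a/|a|,\,y_0\rangle\ge|y_0|/4. \tag{5}$$

## 4 Diffusing a single cluster

In this section $B\ge1$ is a constant, on which implicit constants may depend.

**Definition 4.1.** A probability measure $\nu$ is a *$B$-cluster at $q$* if $\nu\le e^{Bt}p$ for some nondegenerate Gaussian $p$ that is $B$-near $q$.

### 4.1 The transport cost

**Lemma 4.2.** *If $\nu$ is a $B$-cluster at $q=\mathcal N(m,S)$ and $s\le1$, then $W_2(\nu,U^q_s\nu)^2\lesssim\|S\|\,st$.*

*Proof.* Passing to $q$-coordinates, we may assume that $q=\gamma$. Let $p=\mathcal N(\mu,\Sigma)$ be as in Definition 4.1.

We first bound the displacement under $U^p_s$; compare [OV00]. Draw $X\sim\nu$. Apply $U^p_{s/2}$ to get $Y$, and apply it again to get $X'\sim U_s^p\nu$. By reversibility, the law of $X'$ given $Y$ is the posterior law that $X$ would have under the prior $p$. The chain rule for relative entropy therefore gives
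$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X\mid Y)\,\|\,\mathrm{law}(X'\mid Y)\big)\le\mathrm{KL}(\nu\|p)\le Bt .$$
Given $Y$, the vector $X'$ is Gaussian with covariance $(1-e^{-s})\Sigma\preceq sBI$. Applying (A3) conditionally on $Y$ yields $W_2(\nu,U^p_s\nu)^2\le2B^2st$.

Now run $U_s^p$ and $U_s$ from the same point with the same Gaussian vector $g$. The results differ by
$$(1-e^{-s})\mu+\sqrt{1-e^{-2s}}\,(\Sigma^{1/2}-I)g .$$
The second moment of this vector is at most $s^2|\mu|^2+2s|\Sigma-I|^2\le2Bst$. The triangle inequality finishes the proof. ∎

### 4.2 Approximation by the square of a polynomial

**Lemma 4.3.** *Let $f>0$ satisfy $\sup f\le e^K\inf f$ with $K\ge2$. Let $s,\delta\in(0,\frac14]$ and $F(x)=\mathbb Ef(e^{-s}x+\sqrt{1-e^{-2s}}\,g)$. There is a polynomial $Q$ of degree $O(Ks^{-1}\ln^2(1/\delta))$ with*
$$\int(\sqrt F-Q)^2\,d\gamma\le\delta^2\int F\,d\gamma .$$

*Proof.* Put $\sigma^2=1-e^{-2s}\ge s$. Gaussian integration by parts gives
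$$\nabla^mF(x)=(e^{-s}/\sigma)^m\,\mathbb E\big[f(e^{-s}x+\sigma g)\,\mathrm{He}_m(g)\big],$$
where $\mathrm{He}_m$ is the Hermite tensor. For a tensor $T$ with $|T|=1$, (A2) and (A4) give $\|\langle T,\mathrm{He}_m(g)\rangle\|_K\le K^{m/2}\sqrt{m!}$. Also,
$$\|f(e^{-s}x+\sigma g)\|_{K/(K-1)}\le F(x)^{1-1/K}(\sup f)^{1/K}\le eF(x).$$
By Hölder's inequality, $|\nabla^mF|\le m!\,\beta^mF$ for all $m\ge1$, where $\beta=e\sqrt{K/s}$.

The $j$th derivative of $y\mapsto\sqrt y$ is at most $j!\,y^{1/2-j}$ in absolute value. Faà di Bruno's formula, a sum over the set partitions $\pi$ of $\{1,\dots,m\}$, gives
$$|\nabla^m\sqrt F|\le\sqrt F\,\beta^m\sum_\pi|\pi|!\prod_{J\in\pi}|J|!=\sqrt F\,\beta^m\,m!\,2^{m-1}\le\sqrt F\,(2\beta m)^m .$$
Here the sum counts the ways to order $m$ items and cut the sequence into nonempty blocks.

Let $Q$ be the Hermite truncation of $\sqrt F$ at degree $r\ge2m$. By (A4),
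$$\int(\sqrt F-Q)^2d\gamma\le(2/r)^m\int|\nabla^m\sqrt F|^2d\gamma\le(8\beta^2m^2/r)^m\int F\,d\gamma .$$
Take $m=\lceil\ln(1/\delta)\rceil$ and $r=\lceil8e^2\beta^2m^2\rceil$. ∎

**Lemma 4.4.** *Let $\nu$ be a $B$-cluster at $q$, let $0<s\le\frac14$, and let $e^{-t}\le\delta\le\frac14$. There is a polynomial $Q$ of degree $O(ts^{-1}\ln(1/s)\ln^2(1/\delta))$ such that $Q^2q$ is a probability density and $\mathrm{TV}(U^q_s\nu,Q^2q)\lesssim\delta$.*

*Proof.* Assume that $q=\gamma$, and let $p$ be as in Definition 4.1. The first half of the diffusion removes the thin directions. Indeed, $p_1=U_{s/2}p=\mathcal N(\mu_1,\Sigma_1)$ is still $B$-near $\gamma$, and $\Sigma_1\succeq\frac s2I$. Since $\lambda-1-\ln\lambda\lesssim(\lambda-1)^2\ln(1/s)$ for $\lambda\ge s/2$, we get $\mathrm{KL}(p_1\|\gamma)\lesssim t\ln(1/s)$.

For $X=\mu_1+\Sigma_1^{1/2}g$,
$$\ln\frac{p_1}{\gamma}(X)=\mathrm{KL}(p_1\|\gamma)+\tfrac12\langle\Sigma_1-I,gg^\top-I\rangle+\langle\Sigma_1^{1/2}\mu_1,g\rangle .$$
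For even $r\ge2t$, the last two terms have $L^r$ norm $O(r)$, by (A1) and Lemma 3.2. Taking $r$ to be a large multiple of $t$, we find that $\ln(p_1/\gamma)\lesssim t\ln(1/s)$ outside a set of $p_1$-probability $\delta e^{-Bt}$.

Let $f_0$ be the density of $U_{s/2}\nu$ with respect to $\gamma$. Since $U_{s/2}\nu\le e^{Bt}p_1$, we have $\int(f_0-e^{K})_+d\gamma\le\delta$ for some $K\lesssim t\ln(1/s)$. So $f=\min\{f_0,e^K\}+\delta$ is within $2\delta$ of $f_0$ in $L^1(\gamma)$, and $\ln(\sup f/\inf f)\lesssim t\ln(1/s)$.

Apply Lemma 4.3 to $f$ with time $s/2$. The OU semigroup is self-adjoint and contracts $L^1(\gamma)$, so $F$ is within $2\delta$ of the density of $U_s\nu$. By Cauchy–Schwarz, $\int|F-Q^2|\,d\gamma\le2\delta\int F\,d\gamma\lesssim\delta$. Normalizing $Q$ costs another $O(\delta)$. ∎

## 5 From a single cluster to the mixture

Throughout this section, $P$ satisfies Assumption 1.4, and $t,u_0$ are as in Algorithm 1. A bar denotes convolution with $\mathcal N(0,u_0I)$. Items 1 and 2 of the assumption continue to hold for $\bar P,\bar p_i,\bar\nu_i$.

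### 5.1 Finding warm starts

The noise bound in Lemma 3.2 grows with the largest variance of $p$ in $q$-coordinates. We therefore use two moves. One corrects many directions at once, and the other corrects a single wide direction.

**Lemma 5.1** (One improvement). *There are a constant $B_0$ and a procedure with running time $(nt)^{O(t)}$ that takes a centered nondegenerate Gaussian $q$ and samples from a distribution $P^*$, and returns another such Gaussian $q'$. Suppose that $P^*\ge e^{-t}p$ for a centered nondegenerate Gaussian $p$ that is not $B_0$-near $q$. Then, with probability at least $e^{-O(t)}$,*
$$\mathrm{KL}(p\|q')\le\mathrm{KL}(p\|q)-1 .$$

*Proof.* Work in $q$-coordinates. Let $X\sim P^*$, and let $t'$ be a sufficiently large constant multiple of $t$. The procedure chooses one of two moves at random.

- *Reshape.* Denoise $XX^\top-I$ in the quadratic setting to get $A$. Return $q'=\mathcal N(0,(I-A)^{-1})$. This is well defined because $|A|\le\frac12$ by (A1).
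- *Inflate.* Denoise $X$ in the linear setting, with $t'$ in place of $t$, to get $a$. Return $q'=\mathcal N(0,I+ww^\top)$, where $w=a/|a|$.

Write $p=\mathcal N(0,\Sigma)$ and $\Lambda=\max\{1,\|\Sigma\|\}$, so that $\|\Sigma-I\|\le\Lambda$. The decrease in divergence is $\mathbb E_p\ln(q'/q)$. Let $C_1$ be a large constant and $\theta=1/20000$.

*Case 1: $|\Sigma-I|\ge C_1\Lambda\sqrt t$.* By (A1), the matrix $c(\Sigma-I)/(\sqrt t\,|\Sigma-I|)$ lies in $\mathcal A_t$. Its inner product with $\Sigma-I$ is at least $cC_1\Lambda\ge100\Lambda$. By Lemma 3.2, Lemma 3.4 applies with $y_0=\Sigma-I$ and $b=\Lambda$. So with probability at least $e^{-t}/4$, reshaping finds $A$ with $\langle A,\Sigma-I\rangle\ge25$. The decrease is then
$$\tfrac12\ln\det(I-A)+\tfrac12\langle A,\Sigma\rangle\ge\tfrac12\big(\langle A,\Sigma-I\rangle-|A|^2\big)\ge1 .$$

*Case 2: $|\Sigma-I|<C_1\Lambda\sqrt t$ and $\Lambda>2/\theta$.* The number $r$ of eigenvalues of $\Sigma$ above $\theta\Lambda$ is at most $4C_1^2t/\theta^2$. Let $\Sigma'$ be obtained by lowering these eigenvalues to $\theta\Lambda$. Let $v$ be a top unit eigenvector of $\Sigma$, and put $z=\sqrt{\Lambda t'}\,v$.

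In one dimension, for $\lambda'<\lambda$, completing the square gives
$$\mathcal N(0,\lambda)\ge\sqrt{\lambda'/\lambda}\;e^{-x^2/(2(\lambda-\lambda'))}\,\mathcal N(x,\lambda').$$
Applying this in each of the $r$ directions,
$$P^*\ge e^{-t}\theta^{r/2}e^{-t'/(2(1-\theta))}\,\mathcal N(z,\Sigma')\ge e^{-t'}\mathcal N(z,\Sigma'),$$
where the last step fixes the choice of $t'$. Thus the tail of $p$ contains a much narrower Gaussian, centered on the line through $v$.

Lemma 3.4 applies to this Gaussian with $y_0=z$ and $b=\sqrt{\theta\Lambda}$, since $|z|=100\sqrt{2t'}\,b$. By (5), with probability at least $e^{-t'}/4$, inflating finds $w$ with $\langle w,v\rangle\ge\frac14$. The decrease is then
$$\tfrac14w^\top\Sigma w-\tfrac12\ln2\ge\Lambda/64-\tfrac12\ln2\ge1 .$$

If neither case holds, then $p$ is $B_0$-near $q$ for $B_0=(2C_1/\theta)^2$. ∎

**Proposition 5.2** (Warm starts). *In time $(n/\eta)^{O(t^2)}$ we can compute a list of Gaussians with covariances $0\prec S\preceq2I$ such that, with probability at least $0.99$, every $\bar p_i$ is $O(1)$-near a member of the list.*

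*Proof.* Fix $p_i=\mathcal N(\mu,\Sigma)$. We describe a random trial, not depending on $i$, that succeeds for $p_i$ with probability at least $(n/\eta)^{-O(t^2)}$. Since $k\le e^t$, repeating the trial proves the proposition.

*The covariance.* For independent $X,X'\sim P$, let $P_u$ be the law of $(X-X')/\sqrt2+\sqrt u\,g$. Put $p_u=\mathcal N(0,\Sigma+uI)$. Then $P_u\ge\alpha^2p_u\ge e^{-t}p_u$.

The trial keeps a noise level $u$ and a matrix $S$ with $uI\preceq S\preceq(1+u)I$. It starts from $u=2^Ju_0$ and $S=uI$, where $J=\lceil\log_2(n/u_0)\rceil$. At each step, a fair coin chooses between two actions.

- *Improve.* Apply Lemma 5.1 to $\mathcal N(0,S)$ and $P_u$. Then clip the eigenvalues of the new $S$ to $[u,1+u]$.
- *Descend.* If $u=u_0$, stop. Otherwise replace $(u,S)$ by $(u/2,\,S-\frac u2I)$.

The trial is abandoned if it has not stopped after $CtJ$ steps. Call a step *correct* if it descends when $p_u$ is $B_0$-near $\mathcal N(0,S)$, and otherwise makes a successful improvement. Given the past, each step is correct with probability at least $e^{-O(t)}$.

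We track the potential $\Phi=\mathrm{KL}(p_u\|\mathcal N(0,S))$. Initially $\Phi\le n/u^2\le1$. If $S$ has eigenpairs $(s_j,v_j)$, then up to an additive constant,
$$2\Phi=\sum_j\Big(\ln s_j+\frac{v_j^\top(\Sigma+uI)v_j}{s_j}\Big).$$
Each term is unimodal in $s_j$, with its minimum in $[u,1+u]$. So clipping does not increase $\Phi$, and a correct improvement lowers $\Phi$ by at least $1$.

We claim that a correct descent raises $\Phi$ by $O(t)$. Let $\lambda_j$ and $\lambda'_j$ be the ordered eigenvalues of $S^{-1/2}(\Sigma+uI)S^{-1/2}$ before and after the descent. The difference $\Sigma+uI-S$ is unchanged, and each of $S$ and $\Sigma+uI$ decreases by a factor of at most $2$. Hence
$$\sum_j(\lambda_j'-1)^2\le4\sum_j(\lambda_j-1)^2\le4B_0t,\qquad\lambda'_j\ge\lambda_j/2,$$
the latter by the Courant–Fischer theorem. Now $2\Phi=\sum_j(\lambda_j-1-\ln\lambda_j)$. With $\psi(\lambda)=\max\{0,\ln\frac1{4\lambda}\}$, we have
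$$0\le\lambda-1-\ln\lambda-\psi(\lambda)\lesssim(\lambda-1)^2,\qquad\psi(\lambda/2)-\psi(\lambda)\le\mathbf 1_{\lambda<1/2}\lesssim(\lambda-1)^2 .$$
Since $\psi$ is nonincreasing, summing over $j$ proves the claim.

As $\Phi\ge0$, a run of correct steps stops within $O(tJ)$ steps. So with probability at least $e^{-O(t^2J)}$ we end with $u_0I\preceq S\preceq2I$ such that $p_{u_0}$ is $B_0$-near $\mathcal N(0,S)$.

*The mean.* Draw $m\sim\bar P$, and write $y_0=S^{-1/2}(\mu-m)$. With probability at least $\alpha/2$ we have $|y_0|\le R:=\sqrt{2B_0n}$. While $0.97R\ge100\sqrt{2tB_0}$, do the following.

1. With probability $\frac12$, denoise $S^{-1/2}(X-m)$ for $X\sim\bar P$ to get $a$, and add $\frac R4S^{1/2}a/|a|$ to $m$.
2. Replace $R$ by $0.97R$.

Each round preserves the bound $|y_0|\le R$ with probability at least $e^{-O(t)}$. Indeed, if $|y_0|\le0.97R$, it suffices not to move. Otherwise (5) applies with $b=\sqrt{B_0}$, and the new squared error is at most
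$$|y_0|^2-\tfrac18R|y_0|+\tfrac1{16}R^2\le\tfrac{15}{16}R^2\le(0.97R)^2 .$$
After $O(\ln n)$ rounds, $|y_0|^2\lesssim t$. The trial outputs $\mathcal N(m,S)$. ∎

### 5.2 Partitioning the data into clusters

**Proposition 5.3.** *Given a list as in Proposition 5.2, in time $(n/\eta)^{O(t^2)}$ we can select members $q_1,\dots,q_L$, with $L\le1/(\alpha\delta)$, and construct disjoint cells $V_1,\dots,V_L$ whose membership can be tested in time $(nt)^{O(t)}$. With probability at least $0.98$,*
$$\bar P=P_{\rm rest}+\sum_{i,j}w_{ij}\nu_{ij}.$$
*Here $P_{\rm rest}$ is a nonnegative measure of mass at most $7\delta$, $w_{ij}\ge0$, and each $\nu_{ij}$ with $w_{ij}>0$ is an $O(1)$-cluster at $q_j$ that is concentrated on $V_j$.*

*Proof.* For each $q$ in the list, work in $q$-coordinates with $X\sim\bar P$. Fit $N_1$ to $X$ and $N_2$ to $XX^\top-I$, by Lemma 3.3. We choose the failure probabilities so that all these norms are fitted with probability $0.99$. For a large constant $C_2$, define
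$$\Omega_q=\{x:N_1(x)\le C_2,\ N_2(xx^\top-I)\le C_2\}.$$

*Step 1: a few regions cover the data.* Suppose that $\bar p_i$ is $O(1)$-near $q$. By Lemma 3.2 and (3), $N_1(x)$ and $N_2(xx^\top-I)$ have $L^{2t}(\bar p_i)$ norm $O(1)$. So $\bar p_i(\Omega_q^c)\le2e^{-2t}$. Hence some $k$ regions cover all of $\bar P$ except for mass $\delta+2ke^{-2t}/\alpha\le2\delta$.

Put $L=\lceil\alpha^{-1}\ln(1/\delta)\rceil$. Draw enough samples that, with probability $0.99$, every union of at most $L$ regions has empirical mass within $\delta$ of its true mass. By Hoeffding's inequality, $O(L/\delta^2)$ times the logarithm of the list size suffices.

Select $L$ regions greedily by empirical mass. Each choice closes at least a $1/k$ fraction of the gap to the best union of $k$ regions. So the selected regions have empirical mass at least $1-4\delta$, and true mass at least $1-5\delta$. Let $V_j$ be the $j$th region with the earlier ones removed.

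*Step 2: points of a cell pass every fixed test.* Fix $j$ and use $q_j$-coordinates. A *test* is a function of one of the forms
$$\tau(x)=\sqrt t\,\langle v,x\rangle\ \text{ with }|v|=1,\qquad\tau(x)=\langle A,xx^\top-I\rangle\ \text{ with }\|A\|\le1,\ |A|^2\le t .$$
By (A1), (4) and the definition of $\Omega_{q_j}$, there is a constant $C_3$ such that every test satisfies
$$\bar P\big(V_j\cap\{|\tau|>C_3t\}\big)\le4e^{-2t}. \tag{6}$$
Now fix $i$. If $\bar\nu_i(V_j)\le e^{-t}$, set $w_{ij}=0$. Otherwise, (6) and $\bar\nu_i\le\bar p_i/\alpha$ show that every test satisfies
$$\bar p_i(|\tau|\le C_3t)\ge\alpha(e^{-t}-4e^{-2t})\ge e^{-2t}. \tag{7}$$

*Step 3: the part of $\bar\nu_i$ in $V_j$ is almost a cluster.* Write $\bar p_i=\mathcal N(\mu,\Sigma)$. Let $H$ be the span of the eigenvectors of $\Sigma$ with eigenvalue above $2$. Let $r=\dim H$, and let $\Pi$ be the projection onto $H$. A Gaussian integral gives $\mathbb E_{\bar p_i}e^{-|\Pi x|^2/4}\le2^{-r/2}$. If $r>t$, then (7) with $A=\sqrt{t/r}\,\Pi$ yields
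$$e^{-2t}\le\bar p_i\big(|\Pi x|^2\le r+C_3\sqrt{tr}\big)\le e^{(r+C_3\sqrt{tr})/4}\,2^{-r/2}.$$
Since $\frac12\ln2>\frac14$, we conclude that $r\lesssim t$.

A constant multiple of $\Pi$ therefore defines a test. By (6), $|\Pi x|^2\le C_4t$ on $V_j$ outside a set of $\bar P$-mass $4e^{-2t}$. Let $w_{ij}\nu_{ij}$ be the restriction of $\bar\nu_i$ to $V_j\cap\{|\Pi x|^2\le C_4t\}$, where $w_{ij}\ge e^{-t}/2$ is its mass.

Let $p'=\mathcal N(\mu',\Sigma')$ be obtained from $\bar p_i$ by replacing its factor on $H$ with the standard Gaussian. The replaced factor has density at most $(2\pi)^{-r/2}$. So $\bar p_i\le e^{C_4t/2}p'$ wherever $|\Pi x|^2\le C_4t$, and thus $\nu_{ij}\le e^{O(t)}p'$.

It remains to show that $p'$ is $O(1)$-near $q_j$. By construction $\Sigma'\preceq2I$, and both $\mu'$ and $\Sigma'-I$ are supported on $H^\perp$. Tests supported on $H^\perp$ have the same law under $p'$ as under $\bar p_i$, so (7) applies to them.

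Under $p'$, the variable $\sqrt t\langle v,x-\mu'\rangle$ is $O(t)$ except with probability $e^{-4t}$. Taking $v$ parallel to $\mu'$ and comparing with (7) gives $|\mu'|^2\lesssim t$. Then, by Lemma 3.2, $\langle A,xx^\top-\Sigma'\rangle$ is also $O(t)$ except with probability $e^{-4t}$. So $\langle A,\Sigma'-I\rangle\lesssim t$ for every test matrix $A$ supported on $H^\perp$. If $|\Sigma'-I|^2>t$, take $A=\sqrt t\,(\Sigma'-I)/|\Sigma'-I|$. In either case, $|\Sigma'-I|^2\lesssim t$.

Finally, we add up the mass left out. It is at most $\delta$ from Assumption 1.4, $5\delta$ from Step 1, and $kLe^{-t}\le\delta$ from Steps 2 and 3. ∎

### 5.3 Proofs of the upper bounds

*Proof of Theorem 1.5.* Condition on the success of Propositions 5.2 and 5.3, and define
$$P'=P_{\rm rest}+\sum_{i,j}w_{ij}\,U_s^{q_j}\nu_{ij}.$$
By Lemma 4.2 and the convexity of $W_2^2$, we have $W_2(\bar P,P')^2\lesssim st$. This is at most $\eta^2/4$ for our choice of $s$. Also $W_2(P,\bar P)\le\sqrt{nu_0}=\eta/2$. Hence $W_2(P,P')\le\eta$.

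Let $P^\sharp$ be the law of a sample after step 3 of Algorithm 1, where samples outside all cells stay in place. This law has a density, we can sample from it, and $\mathrm{TV}(P',P^\sharp)\le7\delta$.

*The model.* Let $r=O(\ell)$ be the degree in Lemma 4.4. Let $\Psi(x)$ be the vector whose $j$th block lists the orthonormal Hermite polynomials of degree at most $r$ in $q_j$-coordinates, each multiplied by $\sqrt{q_j(x)}$. Its dimension is $d=n^{O(\ell)}$. Let $\mathcal K$ be the set of block-diagonal symmetric matrices $M\succeq(\delta/d)I$ with trace $1$. For $M\in\mathcal K$, the function $f_M=\Psi^\top M\Psi$ is a probability density.

Some $M^*\in\mathcal K$ has $\mathrm{TV}(P^\sharp,f_{M^*})\lesssim\delta$. To construct it, let $c_{ij}$ be the unit coefficient vector of the polynomial that Lemma 4.4 gives for $\nu_{ij}$. Take $(1-\delta)\sum_iw_{ij}c_{ij}c_{ij}^\top$ as the $j$th block, and add a multiple of the identity to make the trace $1$.

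*The fit.* Apply Lemma 3.1 to $\phi=\Psi(X)\Psi(X)^\top$ with $X\sim P^\sharp$, taking $D=1$, $G=d/\delta$ and $\beta=0.01$. We obtain $\hat P=f_{\hat M}$ with $\int P^\sharp f_{M^*}/\hat P\le1+\delta$. The function $f=\min\{P^\sharp,f_{M^*}\}$ has integral $1-O(\delta)$, so
$$\Big(\int|f-\hat P|\Big)^2\le\int\frac{(f-\hat P)^2}{\hat P}\le(1+\delta)-2\int f+1\lesssim\delta .$$
Thus $\mathrm{TV}(P',\hat P)\lesssim\sqrt\delta$. The total failure probability is below $0.1$, and every step takes time $n^{O(\ell)}$.

*Sampling.* We have $\hat P\le|\Psi|^2$. So rejection sampling from the density $|\Psi|^2/d$ takes $d$ trials in expectation. This density is the uniform mixture of the squared entries of $\Psi$. Each of these is an affine image of a product of one-dimensional densities $h_a^2\gamma$, where $h_a$ is the normalized Hermite polynomial of degree $a\le r$. Mehler's formula at parameter $\frac13$ gives $h_a(x)^2\le2\cdot3^ae^{x^2/4}$. So each factor can be sampled by rejection from $\mathcal N(0,2)$ in $O(3^r)$ expected trials. ∎

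*Proof of Theorem 1.1.* Take $\delta=c\varepsilon^2$ and $\alpha=\delta/k$. Assumption 1.4 holds with the components $p_i$ of weight at least $\alpha$ and with $\nu_i=w_ip_i$. Apply Theorem 1.5. ∎

*Proof of Corollary 1.2.* The first claim follows from $W(P,\hat P)\le W_2(P,P')+\mathrm{TV}(P',\hat P)$.

For the second, let $\Pi$ be the projection onto the ball of radius $R=C(D^2+n)/\eta$. Then $W_2(P,\Pi P)^2\le\mathbb E_P|X|^4/R^2\le\eta^2$. Apply Theorem 1.1 with total variation error $\eta^2/R^2$. The map $\Pi$ is $1$-Lipschitz and its range has diameter $2R$, so $W_2(P,\Pi\hat P)\le4\eta$. Take $\eta=\varepsilon/4$. ∎

*Proof of Corollary 1.6.* After recentering, $\mathbb EZ_i=0$ and $|Z_i|\le2R$. The density of $Z_i+g$ with respect to $\gamma$ is $\mathbb Ee^{\langle Z_i,x\rangle-|Z_i|^2/2}$. By Jensen's inequality, it is at least $e^{-2R^2}$ and has second moment at most $e^{4R^2}$. So it exceeds $2e^{4R^2}/\delta$ at $Z_i+g$ with probability at most $\delta/2$.

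Affine maps preserve inequalities between measures. Keeping the components of weight at least $\delta/(2k)$, we obtain Assumption 1.4 with $\alpha=\delta e^{-4R^2}/(2k)$. Take $\delta=c\varepsilon^2$. ∎

## 6 The lower bound

We construct a distribution on a lattice that has Gaussian moments, and hide it in a random subspace.

**Lemma 6.1.** *There is a constant $c_0\in(0,\frac16)$ such that the following holds for integers $1\le m\le D\le c_0m^2/\varepsilon^2$. There is a lattice $\Gamma\subset\mathbb R^m$ with $\Pr[\operatorname{dist}(g,\Gamma)\le10\varepsilon]\le0.01$. Moreover, some probability measure on at most $\binom{m+D}m$ points of $\Gamma$ has the same moments as $\gamma$ up to degree $D$.*

*Proof.* Let $\rho=C\sqrt D$ for a large constant $C$, and let $B_\rho$ be the ball of radius $\rho$. By (A5), there is a lattice $\Gamma^*$ of covolume at most $2\operatorname{vol}(B_\rho)$ whose nonzero vectors have length at least $\rho$. Let $\Gamma=\{x:\langle x,\omega\rangle\in2\pi\mathbb Z\text{ for all }\omega\in\Gamma^*\}$.

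For a polynomial $Q$ of degree at most $4D$, the Hermite expansion and Cauchy–Schwarz give
$$|\mathbb EQ(g)e^{i\langle\omega,g\rangle}|\le\|Q\|_2\Big(\sum_{j\le4D}\frac{|\omega|^{2j}}{j!}\Big)^{1/2}e^{-|\omega|^2/2}\le\|Q\|_2\,4^De^{-|\omega|^2/4}.$$
By a packing argument, at most $(2j+3)^m$ points of $\Gamma^*$ have length in $[j\rho,(j+1)\rho)$. Since $m\le D$ and $C$ is large, Poisson summation gives, for every $y$,
$$\Big|\det\Gamma\sum_{x\in\Gamma+y}Q(x)\gamma(x)-\mathbb EQ(g)\Big|\le1000^{-D}\|Q\|_2. \tag{8}$$
Take $Q=1$ and integrate over $y\in B_{10\varepsilon}$. Using $\operatorname{vol}(B_r)\le(5r/\sqrt m)^m$, we get, for small $c_0$,
$$\Pr[\operatorname{dist}(g,\Gamma)\le10\varepsilon]\le\frac{2\operatorname{vol}(B_{10\varepsilon})}{\det\Gamma}\le4\Big(\frac{250\,\varepsilon\rho}m\Big)^m\le0.01 .$$

Next, let $G$ be the measure that gives mass $\gamma(x)\det\Gamma$ to each $x\in\Gamma$. Suppose that $Q$ has degree at most $D$, is nonnegative on $\Gamma$, and has $\|Q\|_2=1$. By (8) and (A2), $\int Q^2dG\ge\frac12$ and $\int Q^4dG\le2\cdot9^D$. Hölder's inequality gives
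$$\int Q\,dG\ge\Big(\int Q^2dG\Big)^{3/2}\Big(\int Q^4dG\Big)^{-1/2}\ge3^{-D}/4 .$$
By (8), it follows that $\mathbb EQ(g)>0$.

So the Gaussian moment functional is strictly positive on every nonzero polynomial of degree at most $D$ that is nonnegative on $\Gamma$. By duality, it lies in the interior of the closed convex cone generated by evaluations at points of $\Gamma$. A convex set has the same interior as its closure, so the functional is a finite nonnegative combination of evaluations. Carathéodory's theorem bounds their number by $\binom{m+D}m$. ∎

*Proof of Theorem 1.3.* Put
$$m=\Big\lfloor\frac{\ln k}{4\ln((\ln k)/\varepsilon)}\Big\rfloor,\qquad D=\lfloor c_0m^2/\varepsilon^2\rfloor .$$
The hypotheses give $1\le m\le D$, and $\binom{m+D}m\le(2eD/m)^m\le(m/\varepsilon^2)^m\le k$.

Let $Z$ have the distribution from Lemma 6.1, and let $A$ be the law of $\sqrt{1-b}\,Z+\sqrt b\,g$. Choose $b>0$ so small that a sample of $A$ is within $\varepsilon$ of $\Gamma$ with probability at least $0.99$. Then $A$ matches the moments of $\gamma$ up to degree $D$. The function $F=dA/d\gamma-1$ has finite norm $\chi$ in $L^2(\gamma)$, and $\chi$ does not depend on $n$.

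For an $n\times m$ matrix $U$ with orthonormal columns, let $P_U=(1+F(U^\top x))\gamma$. This is a mixture of the form (1). For large $n$, a random choice gives a family of $\lceil2^{n^{1/4}}\rceil$ such matrices with $\|U^\top V\|\le n^{-1/4}$ for all $U\ne V$. Since $F$ has no Hermite components of degree at most $D$, for $U\ne V$ and any $F'\in L^2(\gamma)$ on $\mathbb R^m$ we have
$$\big|\mathbb E\,F(U^\top g)F'(V^\top g)\big|\le n^{-(D+1)/4}\,\chi\,\|F'\|_2. \tag{9}$$

*The mixtures are far apart.* The function $\min\{10\varepsilon,\operatorname{dist}(V^\top x,\Gamma)\}$ is $1$-Lipschitz with values in $[0,1]$. Its mean under $P_V$ is at most $1.1\varepsilon$. By Lemma 6.1 and (9), its mean under $P_U$ is at least $9\varepsilon$ for large $n$. Hence $W(P_U,P_V)>2\varepsilon$.

*Queries reveal little.* Let $\tau=n^{-D/8}$. Suppose that a query $\varphi$ has $|\mathbb E_{P_U}\varphi-\mathbb E_\gamma\varphi|>\tau$ for $r$ members $U$ of the family. Sum the corresponding functions $F(U^\top x)$ with suitable signs. Cauchy–Schwarz and (9) give
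$$r^2\tau^2\le\chi^2\big(r+r^2n^{-(D+1)/4}\big).$$
So $r\le2\chi^2/\tau^2$ for large $n$.

Fix the random bits of an algorithm with tolerance at least $\tau$ that makes fewer than $2^{n^{1/5}}$ queries. Answer each query by its expectation under $\gamma$. These answers are valid for all but an $o(1)$ fraction of the family, and the output is within $\varepsilon$ of at most one $P_U$. So for a uniformly random $U$, the algorithm succeeds with probability $o(1)$. ∎

## References

- [BDJ+22] A. Bakshi, I. Diakonikolas, H. Jia, D. Kane, P. Kothari, S. Vempala. Robustly learning mixtures of $k$ arbitrary Gaussians. STOC 2022.
- [BRST21] J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. STOC 2021.
- [BS23] R.-D. Buhai, D. Steurer. Beyond parallel pancakes: quasi-polynomial time guarantees for non-spherical Gaussian mixtures. arXiv:2112.05445.
- [CK26] S. Chen, A. Kalavasis. Learning Gaussian mixture models using PSD density fitting. arXiv:2612.38154.
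- [CKS24] S. Chen, V. Kontonis, K. Shah. Learning general Gaussian mixtures with efficient score matching. arXiv:2404.18893.
- [DHPT24] I. Diakonikolas, S. Hopkins, A. Pensia, S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. 2024.
- [DK20] I. Diakonikolas, D. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. FOCS 2020.
- [DK24] I. Diakonikolas, D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.
- [DKLPP23] I. Diakonikolas, D. Kane, J. Lee, A. Pensia, T. Pittas. A spectral algorithm for list-decodable covariance estimation in relative Frobenius norm. arXiv:2305.00966.
- [DKPZ23] I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis. SQ lower bounds for learning bounded covariance GMMs. arXiv:2306.13057.
- [DKS17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.
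- [DKS18] I. Diakonikolas, D. Kane, A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. STOC 2018.
- [DWYZ20] N. Doss, Y. Wu, P. Yang, H. Zhou. Optimal estimation of high-dimensional location Gaussian mixtures. arXiv:2002.05818.
- [GKL24] K. Gatmiry, J. Kelner, H. Lee. Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869.
- [GVV22] A. Gupte, N. Vafa, V. Vaikuntanathan. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. FOCS 2022.
- [HL18] S. Hopkins, J. Li. Mixture models, robustness, and sum of squares proofs. STOC 2018.
- [IK22] M. Ivkov, P. Kothari. List-decodable covariance estimation. arXiv:2206.10942.
- [KSS18] P. Kothari, J. Steinhardt, D. Steurer. Robust moment estimation and improved clustering via sum of squares. STOC 2018.
- [MV10] A. Moitra, G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. FOCS 2010.
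- [OV00] F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. J. Funct. Anal. 173, 2000.
- [Tal96] M. Talagrand. Transportation cost for Gaussian and other product measures. Geom. Funct. Anal. 6, 1996.
- [Zin03] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.

## A Standard facts

**(A1) Gaussian moments.** For even $r\ge2$, we have $c\sqrt r\,|v|\le\|\langle v,g\rangle\|_r\le\sqrt r\,|v|$. For symmetric $A$, we have $\|\langle A,g\circ h\rangle\|_2=2|A|$ and
$$\|\langle A,g\circ h\rangle\|_r\asymp\sqrt r\,|A|+r\|A\| .$$
To see the last estimate, condition on $h$ and use Gaussian concentration in the form $\big\||Ah|\big\|_r\asymp|A|+\sqrt r\|A\|$.

**(A2) Hypercontractivity.** If $Q$ is a polynomial of degree $m$ and $r\ge2$, then $\|Q(g)\|_r\le(r-1)^{m/2}\|Q(g)\|_2$.

**(A3) Talagrand's inequality** [Tal96]. For $p=\mathcal N(\mu,\Sigma)$ and any probability measure $\nu$, we have $W_2(\nu,p)^2\le2\|\Sigma\|\,\mathrm{KL}(\nu\|p)$.

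**(A4) Hermite expansions.** The tensor $\mathrm{He}_m=(-1)^m\nabla^m\gamma/\gamma$ satisfies $\|\langle T,\mathrm{He}_m(g)\rangle\|_2\le\sqrt{m!}\,|T|$. If $f$ is smooth with bounded derivatives and $f_j$ is its Hermite component of degree $j$, then
$$\int|\nabla^mf|^2d\gamma=\sum_jj(j-1)\cdots(j-m+1)\,\|f_j\|_2^2 .$$

**(A5) Minkowski–Hlawka theorem.** For every $m\ge1$ and $\rho>0$, there is a lattice in $\mathbb R^m$ of covolume at most $2\operatorname{vol}(B_\rho)$ with no nonzero vector shorter than $\rho$.
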